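# The Reach of Common Descent: Deciding Attainable Fairness in Federated Learning via Monotone Algebraic Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Many fair federated learning (FL) methods allow only server updates that increase no client's loss. We ask which models can be reached in this way, over all possible choices of directions. For continuous semi-algebraic losses, we prove that the reachable models form a semi-algebraic set that can be computed exactly, and that each is reached along a bounded number of algebraic arcs. The proof rests on a geometric theorem: among sufficiently many points of a semi-algebraic set, two are joined inside the set by a path that is monotone in every coordinate. We then prove that deciding whether a given, perfectly uniform Pareto-optimal model is reachable is NEXP-hard, even for strongly convex quadratic losses with condition number arbitrarily close to one. For convex quadratic losses, the problem remains PSPACE-hard when constant-size steps and constant harm are tolerated.

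## 1 Introduction

In FL, a server trains one model for clients that keep their own data (McMahan et al., 2017). An update that lowers the average loss can raise individual losses. Methods such as FedMGDA+ (Hu et al., 2022) therefore seek directions that are descent for every client. AdaFed (Hamidi & Yang, 2024) further requires clients with larger losses to improve faster. Its purpose is to arrive at a Pareto-optimal model whose losses are uniform.

The guarantees for these methods concern convergence to *some* Pareto-stationary model. They leave open the question that motivates the methods: **when can the fair model be reached by common descent?**

This question concerns all curves that satisfy a system of differential inequalities. Such problems often have transcendental answers, and they are undecidable already for piecewise constant vector fields in dimension three (Asarin et al., 1995). To our knowledge, reachability by common descent was not known to be decidable, even for quadratic losses.

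Our contributions are the following.

- We prove that reachability by common descent is a semi-algebraic relation, witnessed by a bounded number of algebraic arcs (Theorem 4.4). No convexity, smoothness or independence of gradients is assumed. An analogue covers networks with softmax and cross-entropy (Appendix B).
- We give an algorithm that computes this relation. It also computes the fairest reachable model on a compact domain, and the harm budgets that suffice to reach a given model (Section 5).
- We prove that reachability of a perfectly fair model is NEXP-hard for nearly isotropic quadratic losses (Theorem 5.3). This rules out a polynomial-time test unconditionally.
- We prove that a version with constant tolerances is PSPACE-hard (Theorem 5.4).

## 2 Related Works

Common descent methods include those of Fliege & Svaiter (2000) and Désidéri (2012). Attouch et al. (2015) prove convergence of the continuous dynamics to weak Pareto minima for convex losses. Quinton & Rey (2024) obtain convergence to the Pareto front under additional boundedness assumptions. Hu et al. (2026) give stationarity rates for all non-conflicting convex combinations of gradients. These results do not describe the attainable models. Mahapatra & Rajan (2020) permit controlled ascent in order to reach a prescribed trade-off.

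Curves that improve all agents were studied by Smale (1973). Schecter (1977) studied which optima they can access in exchange economies.

Without monotonicity, connectivity in semi-algebraic sets is in PSPACE (Canny, 1988). The geometric work closest to ours is that of Basu et al. (2015), who decompose definable sets of dimension at most two into monotone cells. Theorem 4.2 gives no cell decomposition, but it holds in every dimension. Its first step, recentering a sequence so that it grows or decays rapidly, follows Bukh & Matoušek (2014).

## 3 Notation and Preliminaries

### 3.1 Notation

The models form a closed set $\Theta\subseteq\mathbb R^d$. The losses $f=(f_1,\dots,f_K)$ are continuous on $\Theta$. Vectors are compared coordinatewise, and a *path* is a continuous map on $[0,1]$. For a positive vector $z$ and a positive scalar $s$, we write $z^\lambda=\prod_l z_l^{\lambda_l}$ and $s^v=(s^{v_l})_l$. Products of positive vectors are coordinatewise.

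### 3.2 Preliminaries and Definitions

A set in $\mathbb R^n$ is *semi-algebraic of format at most $F$* if $n\le F$ and it is a Boolean combination of sign conditions on at most $F$ polynomials of degree at most $F$. An instance is semi-algebraic if its graph $\{(\theta,f(\theta)):\theta\in\Theta\}$ is, and its format is that of the graph. Least squares and ReLU networks with squared or hinge loss are examples.

We use effective quantifier elimination and the basic calculus of semi-algebraic functions over real closed fields (Basu et al., 2006).

**Definition 3.1.** A *monotone arc* is a path $\gamma$ whose coordinates are all monotone, parametrized so that
$$\|\gamma(s)-\gamma(s')\|_1=|s-s'|\,\|\gamma(1)-\gamma(0)\|_1 .$$
It has *degree at most $D$* if each coordinate satisfies $P_j(s,\gamma_j(s))=0$ for a nonzero polynomial $P_j$ of degree at most $D$.

Every semi-algebraic path with monotone coordinates can be reparametrized, by its $\ell_1$ distance from the starting point, as a monotone arc of finite degree. Conversely, cylindrical decomposition shows that an arc of degree at most $D$ is semi-algebraic, with format bounded computably in $D$ and $n$. Thus "$x$ and $y$ are joined in $X$ by a monotone arc of degree at most $D$" is expressed by a computable first-order formula.

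A sequence $(x^i)_{i\in\mathbb Q}$ is *indiscernible over $B$* if any two increasing tuples of its members, of equal length, satisfy the same first-order formulas with parameters in $B$. The next lemma is the standard consequence of Ramsey's theorem and compactness (Marker, 2002, Section 5.2).

**Lemma 3.2.** Let $\psi_1,\psi_2,\dots$ be formulas in $(x,y,c)$. Suppose that for every $N$ there are real tuples $c,x^1,\dots,x^N$ with $\psi_D(x^i,x^j,c)$ for all $i<j$ and $D\le N$. Then some real closed field contains a tuple $c$ and a sequence $(x^i)_{i\in\mathbb Q}$, indiscernible over $c$, with $\psi_D(x^i,x^j,c)$ for all $i<j$ and all $D$.

We also use the cellular form of the Yomdin–Gromov lemma.

**Lemma 3.3** (Binyamini & Novikov, 2021). Every semi-algebraic $W\subseteq(0,1)^n$ is the union of the images of finitely many semi-algebraic $C^1$ maps $\phi:C\to W$ such that:

- $C$ is a product of $n$ factors, each $(0,1)$ or $\{0\}$;
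- $\phi_j$ depends only on the first $j$ variables and is strictly increasing in the $j$-th;
- all first partial derivatives have absolute value at most $1$.

The statement is uniform in families, so it transfers to every real closed field. It also holds for globally subanalytic sets and maps.

## 4 Motivation and Methodology

Section 4.1 formulates the problem, and Section 4.2 proves the structure theorem.

### 4.1 Motivation

The two requirements of Hamidi & Yang (2024), in non-strict form, apply to any path in $\Theta$.

- *Condition (I):* every loss $f_k$ is non-increasing.
- *Condition (II):* every gap $|f_j-f_k|$ is non-increasing.

**Definition 4.1.** We write $\theta\rightsquigarrow\theta'$, and call $\theta'$ *reachable* from $\theta$, if a path from $\theta$ to $\theta'$ satisfies Condition (I). A model $\theta^*$ is *ideal* for $\theta_0$ if it is the unique minimizer of $\max_kf_k$, all losses at $\theta^*$ are equal, and $f(\theta^*)\le f(\theta_0)$.

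An ideal model is Pareto-optimal. Condition (II) is Condition (I) for additional functions, so our structural results cover it too.

Paths describe training with short steps. For example, with exact gradients the AdaFed direction satisfies $\nabla f_k\cdot\mathfrak d=|f_k|^\gamma\|\mathfrak d\|^2$. For $L$-smooth losses, a step size of at most $\min_k|f_k|^\gamma/L$ gives Condition (I) along the whole step. Conversely, sampling a path that satisfies Condition (I) gives arbitrarily short steps that harm nobody.

An ideal model need not be reachable. Let $\theta=(x,w)\in\mathbb R\times\mathbb R^{d-1}$ and
$$f_1=x^2+\|w\|^2,\qquad f_2=(x-2)^2+13\|w\|^2 .$$
The losses at $\theta_0=(-2,0)$ are $(4,16)$, and those at the ideal model $(1,0)$ are $(1,1)$. A descent path between them must keep $f_1\ge1$. It therefore crosses $x=0$ with $\|w\|\ge1$, where $f_2\ge17$, which is impossible. If $13$ is replaced by $1$ and $d\ge3$, a path exists (Proposition 6.2).

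### 4.2 Methodology

We first show that every large set of points contains a shortcut. We then use shortcuts to simplify an arbitrary descent path.

#### 4.2.1 *Phase* 1, finding a monotone arc

**Theorem 4.2.** For every $F$ there is an $N$ with the following property. Among any $N$ points of a semi-algebraic set $X$ of format at most $F$, two are joined in $X$ by a monotone arc of degree at most $N$.

*Proof.* Suppose not. Infinitely many counterexamples share a dimension and a Boolean formula, and differ only in their coefficients. Lemma 3.2 gives a real closed field $R$, a real closed subfield $B$, a $B$-definable set $X\subseteq R^n$, and a sequence $(x^i)_{i\in\mathbb Q}$ in $X$ that is indiscernible over $B$. No two of its members are joined in $X$ by a semi-algebraic path with monotone coordinates. We will construct such a path.

An element of $R$ is *finite* if its absolute value is bounded by an integer, and *infinitesimal* if its absolute value is below every positive rational. A $B$-definable set containing one $x^i$ contains them all. For a $B$-definable function $g$, write $g^i=g(x^i)$. Indiscernibility gives three further facts.

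1. The sequence $g^i$ is monotone in $i$.
2. If one $g^i$ is finite, all differences $g^i-g^j$ are infinitesimal, because the $g^i$ compare identically with every rational.
3. If $g^i>0$, the ratios $g^j/g^i$ with $i<j$ are all infinite, all infinitesimal, or all infinitesimally close to $1$. Indeed, they have a common standard part $\rho\in[0,\infty]$, and three indices give $\rho=\rho^2$.

In the last case of fact 3 we call $g$ *steady*.

To *enlarge $B$* means to choose $i_-<i_+$, adjoin $x^{i_-}$ and $x^{i_+}$ to $B$, take the real closure, and retain only the indices strictly between $i_-$ and $i_+$. This preserves indiscernibility.

**Step 1: recentering.** Enlarge $B$. If a coordinate is constant along the sequence, restrict $X$ to that value and drop the coordinate. Some coordinate remains, since the points are distinct.

Let $a^i$ be a remaining coordinate. If $|a^l-a^j|\ge|a^j-a^i|$ for all $i<j<l$, put $c=a^{i_-}$. Then $|a^i-c|$ at least doubles between any two indices. Otherwise the reverse inequality holds for all triples. With $c=a^{i_+}$, the quantity $|a^i-c|$ then shrinks by a factor of at least two between any two indices.

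After translations and reflections, we may therefore assume that every coordinate is positive on the sequence and is not steady.

**Step 2: independent scales.** The exponents $\lambda\in\mathbb Q^n$ for which $x^\lambda$ is steady form a subspace $\Lambda$. It contains no coordinate vector. Reorder the coordinates so that the first $r$ coordinate vectors form a basis of $\mathbb Q^n/\Lambda$, and put $z=(x_1,\dots,x_r)$. No $z^\lambda$ with $\lambda\ne0$ is steady.

For each $k$ there is $\alpha_k\in\mathbb Q^r\setminus\{0\}$ such that $x_k/z^{\alpha_k}$ is steady. Enlarge $B$, and let $b_k$ be the value of this ratio at $i_-$. Then
$$x_k=b_k\,z^{\alpha_k}\,U_k, \tag{1}$$
where $U_k$ is infinitesimally close to $1$ on the sequence. For $k\le r$ we have $U_k\equiv1$.

**Lemma 4.3.** Let $T\subseteq R_{>0}^r$ be $B$-definable and contain the $z^i$. There are finitely many monomials $m_l=c_lz^{\lambda_l}$, with $c_l\in B_{>0}$ and $\lambda_l\in\mathbb Z^r\setminus\{0\}$, that are infinitesimal at every $z^i$ and satisfy
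$$\{z>0:\ m_l(z)<1\text{ for all }l\}\subseteq T .$$
This remains true after further enlargements of $B$.

*Proof.* Describe $T$ by signs of nonzero polynomials over $B$. The absolute ratio of two distinct terms of such a polynomial is not steady. By fact 2, it is infinite at all $z^i$ or infinitesimal at all $z^i$. Hence one term dominates the others along the whole sequence. For each other term, take its absolute ratio to the dominant term, multiplied by the number of terms. Wherever these monomials are below $1$, the polynomial has the sign of its dominant term. ∎

In particular, a $B$-definable set with empty interior contains no $z^i$.

**Step 3: a chart in which the factors $U_k$ move little.** Restrict $X$ to its positive points with all $U_k\in(1/2,3/2)$. Embed this set in $(0,1)^n$ by
$$x\mapsto\Big(\frac{z_1}{1+z_1},\dots,\frac{z_r}{1+z_r},\ U_{r+1}-\tfrac12,\dots,U_n-\tfrac12\Big).$$
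Apply Lemma 3.3 over $B$. One chart contains the whole sequence. Write its variables as $(p,w)\in C'\times C''$, where $p$ consists of the first $r$ variables.

The chart is triangular and injective, so $p$ is a $B$-definable function of $z$. This function is $C^1$ outside a set with empty interior. It is therefore $C^1$ on an open $B$-definable set $T_0$ containing the $z^i$.

Every $(z,w)\in T_0\times C''$ now determines a point of $X$ satisfying (1). Along a path in these coordinates,
$$|\dot U_k/U_k|\le2\big(\|\dot p\|_1+\|\dot w\|_1\big). \tag{2}$$

We claim that $\kappa(z)=\sum_{j,l}|z_l\,\partial_lp_j(z)|$ is infinitesimal at the $z^i$. Otherwise, for some $j,l$, some sign and some positive integer $m$, the set
$$\{z\in T_0:\ \pm z_l\,\partial_lp_j\ge1/m\}$$
contains the $z^i$. By Lemma 4.3, multiplying $z^i_l$ by any finite factor at least $1$ stays in this set. By the mean value theorem, each doubling moves $p_j$ by at least $1/(2m)$ in the same direction. After $2m+1$ doublings this contradicts $p_j\in[0,1]$.

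Enlarge $B$ once more. Let $\varepsilon$ be the largest of the infinitesimals $\kappa(z^{i_-})$, $\kappa(z^{i_+})$ and $\|p(z^{i_+})-p(z^{i_-})\|_1$. By fact 1, the remaining $z^i$ lie in
$$T=\{z\in T_0:\ \kappa(z)\le\varepsilon,\ \ \|p(z)-p(z^{i_-})\|_1\le\varepsilon\}.$$
Apply Lemma 4.3 to $T$, and fix two indices $a<b$.

**Step 4: a surface joining $z^a$ to $z^b$.** For each exponent $\lambda$ among the $\alpha_k$ and $\lambda_l$, let $\varsigma_\lambda$ be the sign of $(z^b)^\lambda-(z^a)^\lambda$. Write $\varsigma_k=\varsigma_{\alpha_k}$. The rational cone
$$\{v:\ \varsigma_\lambda\,\lambda\cdot v\ge0\text{ for all these }\lambda\}$$
is generated by finitely many integer vectors $v_j$. By Fourier–Motzkin elimination, the same generators work over every ordered $\mathbb Q$-vector space. In the multiplicative group $R_{>0}$, this gives
$$z^b=z^a\prod_j\rho_j^{\,v_j},\qquad\rho_j\ge1 .$$

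Let $v$ be the sum of those $v_j$ with $\rho_j\ge2$. Put $\rho_j'=\rho_j/2$ for those $j$, and $\rho_j'=\rho_j$ otherwise. For each $k$, the product $\prod_j\rho_j^{\varsigma_k\alpha_k\cdot v_j}$ is infinite. So some $j$ with $\rho_j\ge2$ has $\varsigma_k\alpha_k\cdot v_j>0$, and
$$\delta:=\min_k\varsigma_k\,\alpha_k\cdot v$$
is a positive rational. On $[0,1]\times[1,2]$ define
$$Z(\sigma,s)=z^a\,s^v\prod_j\big(1+\sigma(\rho'_j-1)\big)^{v_j}.$$
Then $Z(0,1)=z^a$ and $Z(1,2)=z^b$. Each $m_l\circ Z$ is monotone in the same direction in both variables, so it lies between its values at these two corners. Thus $Z$ takes values in $T$.

**Step 5: making every coordinate monotone.** Put $P=p\circ Z$. Then $\|\partial_sP\|_1\le\varepsilon':=\|v\|_\infty\varepsilon$, which is infinitesimal.

Let $s^*(\sigma)$ be the least maximizer of $\|\partial_\sigma P(\sigma,\cdot)\|_1$ on $[1,2]$, and let $g(\sigma)=P(\sigma,s^*(\sigma))$. Split $[0,1]$ into finitely many intervals on whose interiors $s^*$ and the coordinates of $g$ are $C^1$ and monotone. There the chain rule gives, for every $s$,
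$$\|\partial_\sigma P(\sigma,s)\|_1\le\|\dot g(\sigma)\|_1+\varepsilon'|\dot s^*(\sigma)|. \tag{3}$$

On each interval, the right side is the derivative of a signed sum of the coordinates of $g$ and of $\varepsilon's^*$. Adding constants gives a continuous, nondecreasing, semi-algebraic antiderivative $e$ with $e(0)=0$. The coordinates of $g$ range over intervals of length at most $2\varepsilon$, and $s^*\in[1,2]$. Hence $e(1)$ is infinitesimal.

First hold $w=w^a$ and follow $Z(\sigma,s(\sigma))$, where $s(\sigma)=1+8e(\sigma)/\delta$. By (1)–(3), outside finitely many points,
$$\varsigma_k\frac{\dot x_k}{x_k}\ \ge\ \frac\delta2\dot s-2(\dot e+\varepsilon'\dot s)=\Big(\frac\delta4-2\varepsilon'\Big)\dot s\ \ge\ 0 .$$

Next hold $\sigma=1$ and increase $s$ from $s(1)<3/2$ to $2$. At the same time, move $w$ affinely from $w^a$ to $w^b$ in the convex set $C''$. By fact 2, $w^b-w^a$ is infinitesimal. Using $s$ as time,
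$$\varsigma_k\frac{\dot x_k}{x_k}\ \ge\ \frac\delta2-2\big(\varepsilon'+2\|w^b-w^a\|_1\big)>0 .$$

The two parts form a semi-algebraic path in $X$ from $x^a$ to $x^b$ with monotone coordinates. This is the required contradiction. ∎

#### 4.2.2 *Phase* 2, shortening a descent path

**Theorem 4.4.** For a semi-algebraic instance, the relation $\rightsquigarrow$ is semi-algebraic. There is an $N$, depending only on the format, such that every reachable pair is joined by a descent path whose lift to the graph of $f$ consists of at most $2N$ monotone arcs of degree at most $N$.

*Proof.* Let $X$ be the graph of $f$, which is closed, and take $N$ from Theorem 4.2. Call two points *joined* if a monotone arc of degree at most $N$ connects them in $X$. Write $x\to y$ if they are joined and the losses at $y$ are at most those at $x$. The arc then satisfies Condition (I). The relation $\to$ is reflexive and semi-algebraic.

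It is also closed. Arcs with convergent endpoints are uniformly Lipschitz, so a subsequence converges uniformly to a monotone arc in $X$. After normalizing their coefficients, the polynomials in Definition 3.1 have nonzero subsequential limits. The limit arc therefore has degree at most $N$.

Let $\gamma$ be any descent path, lifted to $X$. Let $A$ be the set of times $s$ such that finitely many $\to$ steps lead from $\gamma(0)$ to $\gamma(s)$, and put $\bar s=\sup A$. By Theorem 4.2 and the infinite Ramsey theorem, every infinite sequence in $X$ has an infinite subsequence of pairwise joined points.

Choose a nondecreasing sequence $s_m\in A$ with limit $\bar s$, such that the $\gamma(s_m)$ are pairwise joined. Then $\gamma(s_1)\to\gamma(s_m)$ for all $m$. By closedness, $\bar s\in A$.

If $\bar s<1$, choose instead $s_m$ strictly decreasing to $\bar s$, again with pairwise joined images. Then $\gamma(s_m)\to\gamma(s_1)$, so $\gamma(\bar s)\to\gamma(s_1)$. This gives $s_1\in A$, a contradiction. Hence $1\in A$.

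Finally, take a shortest sequence $x_0\to\dots\to x_m$ between the endpoints. If $m\ge2N-2$, two of $x_0,x_2,\dots,x_{2N-2}$ are joined, which shortens the sequence. Thus $m<2N$, and $\rightsquigarrow$ is the projection of the $2N$-fold composition of $\to$. ∎

**Remark 4.5.** If $\Theta$ is compact, $\rightsquigarrow$ is closed, being a finite composition of closed relations on a compact set.

## 5 The reachability algorithm

Theorem 4.2 does not supply a value of $N$, but a proposed value can be checked.

> **Algorithm 1: Exact reachability**
>
> **Input:** the graph $X$ of a semi-algebraic instance, with rational coefficients.
>
> 1. For $N=2,3,\dots$, decide the sentence "among any $N$ points of $X$, two are joined by a monotone arc in $X$ of degree at most $N$". Stop when it is true.
> 2. Form the relation $\to$ for this $N$, and compose it $2N$ times.
> 3. Eliminate the quantifiers.
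>
> **Output:** a quantifier-free formula for $\theta\rightsquigarrow\theta'$.

**Theorem 5.1.** Algorithm 1 terminates and is correct. Hence reachability is decidable, under Condition (I) alone or under both conditions.

*Proof.* The sentences are first-order, and one of them is true by Theorem 4.2. That sentence is the only property of $N$ used in the proof of Theorem 4.4. For Condition (II), append the functions $|f_j-f_k|$ to the losses. ∎

The *harm* to client $k$ along a path is the total upward variation of $f_k$.

**Corollary 5.2.** For a semi-algebraic instance with rational data:

1. The set of $(\theta,\theta',H)$ such that some path from $\theta$ to $\theta'$ harms each client $k$ by at most $H_k$ is semi-algebraic and computable.
2. Let $\Theta$ be compact. Every continuous semi-algebraic criterion with rational coefficients, such as the worst loss or the variance of the losses, attains its minimum over the models reachable from a rational $\theta_0$. A minimizer and a path to it can be computed exactly.

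*Proof.* By the Jordan decomposition, the harm is at most $H_k$ exactly when there is a continuous nondecreasing $s_k$, going from $0$ to $H_k$, with $f_k-s_k$ non-increasing. Apply Theorem 5.1 on $\Theta\times\mathbb R^K$ to the functions $f_k-s_k$ and $-s_k$. This proves part 1.

For part 2, Remark 4.5 gives attainment. Minimizers and their arcs are described by a first-order formula, of which an algebraic solution can be computed. ∎

### 5.1 Hardness results

In the next two theorems the losses are convex and the ideal model is given. All the difficulty lies in reaching it gradually.

**Theorem 5.3** (exact descent). Fix $\epsilon\in(0,1)$. Deciding $\theta_0\rightsquigarrow\theta^*$ is NEXP-hard under polynomial-time many-one reductions, even when:

- $\Theta=\mathbb R^d$ with $d>K$, and all data are rational;
- the losses are quadratic, with all Hessian eigenvalues in $[2-\epsilon,2+\epsilon]$;
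- $\theta^*$ is ideal for $\theta_0$.

Since $\mathrm{NP}\ne\mathrm{NEXP}$, this problem is not in NP. So there is no necessary and sufficient condition for reachability that can be verified in polynomial time, even with a certificate.

**Theorem 5.4** (constant tolerances). Consider convex quadratic losses that each depend on at most seven coordinates, with coefficients bounded by an absolute constant. Suppose the initial losses lie in $[1,3]$, and an ideal model $\theta^*$ with all losses equal to $1$ is given. It is PSPACE-hard to distinguish the following cases.

**(a)** A path from $\theta_0$ to $\theta^*$ satisfies both conditions, and all losses strictly decrease along it.

**(b)** Every sequence $\theta_0,\dots,\theta_T$ with $\|\theta_{t+1}-\theta_t\|_\infty\le0.01$ and $\max_kf_k(\theta_T)\le1.0001$ has
$$f_k(\theta_{t'})>f_k(\theta_t)+0.01\quad\text{for some }k\text{ and }t<t'.$$

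The proofs are in Appendices A.1 and A.2.

## 6 Further consequences and a comparison with tractable cases

### 6.1 Shortest paths in polyhedral norms

Euclidean shortest-path distance inside a semi-algebraic set can be transcendental, as on a circle. Kurdyka & Orro (1997) construct tame approximations to it. For polyhedral norms, no approximation is needed.

**Corollary 6.1.** For every polyhedral norm, shortest-path distance inside a closed connected semi-algebraic set is a semi-algebraic function. For rational data it is exactly computable.

*Proof.* Write the norm as $\max_ja_j\cdot x$. A path has length at most $\ell$ exactly when there is a continuous $s$, going from $0$ to $\ell$, with every $a_j\cdot x-s$ non-increasing. Apply Theorems 4.4 and 5.1, and take the infimum over $\ell$. ∎

### 6.2 Comparison with shared Hessians and paired models

Theorem 5.3 fails at $\epsilon=0$. It also fails if the server may randomize between two models. Both facts come from the interpolation used for contractions of point sets (see Bezdek & Connelly, 2002).

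**Proposition 6.2.** Let the losses be quadratic on $\mathbb R^d$, and let $f(\theta_1)\le f(\theta_0)$. The loss curve $(1-s)f(\theta_0)+sf(\theta_1)$ is realized by the average losses of two models moving continuously from $\theta_0$ to $\theta_1$. If the losses share a positive definite Hessian and $d>K$, it is realized by a single model.

*Proof.* For the first claim, use the two models
$$(1-s)\theta_0+s\theta_1\pm\sqrt{s(1-s)}\,(\theta_1-\theta_0).$$
For the second, choose affine coordinates $\theta=(p,w)$ in which $f_k=\|p-a_k\|^2+\|w\|^2+b_k$. Since $d>K$, we can take $w$ to have dimension at least two. Move $p$ affinely, and move $w$ continuously from $w_0$ to $w_1$ with
$$\|w\|^2=(1-s)\|w_0\|^2+s\|w_1\|^2+s(1-s)\|p_1-p_0\|^2 .$$
Expanding the squares proves both claims. ∎

## 7 Conclusion

For semi-algebraic losses, the models reachable by common descent have a finite algebraic description, so the attainable fairness can be determined exactly. Determining it is provably intractable, even for almost isotropic convex quadratics. These are worst-case statements about gradual training of one shared model with full participation. We have no explicit running-time bound for Algorithm 1, and the exact complexity of reachability remains open.

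## References

- E. Asarin, O. Maler, A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoret. Comput. Sci.*, 1995.
- H. Attouch, G. Garrigos, X. Goudou. A dynamic gradient approach to Pareto optimization with nonsmooth convex objective functions. *J. Math. Anal. Appl.*, 2015.
- S. Basu, A. Gabrielov, N. Vorobjov. Triangulations of monotone families I: two-dimensional families. *Proc. London Math. Soc.*, 2015.
- S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- K. Bezdek, R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 2002.
- G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.*, 2021.
- B. Bukh, J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Math. J.*, 2014.
- J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.
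- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.
- L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 1994.
- J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 2000.
- P. Gopalan, P. Kolaitis, E. Maneva, C. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.*, 2009.
- S. M. Hamidi, E.-H. Yang. AdaFed: Fair federated learning via adaptive common descent direction. *TMLR*, 2024.
- Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- Z. Hu, K. Shaloudegi, G. Zhang, Y. Yu. Federated learning meets multi-objective optimization. *IEEE Trans. Netw. Sci. Eng.*, 2022.
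- K. Kurdyka, P. Orro. Distance géodésique sur un sous-analytique. *Rev. Mat. Univ. Complut. Madrid*, 1997.
- D. Mahapatra, V. Rajan. Multi-task learning with user preferences: gradient descent with controlled ascent in Pareto optimization. *ICML*, 2020.
- D. Marker. *Model Theory: An Introduction*. Springer, 2002.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 1990.
- P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232, 2024.
- S. Schecter. Accessibility of optima in pure exchange economies. *J. Math. Econom.*, 1977.
- S. Smale. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In *Dynamical Systems*, 1973.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

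## Appendix A Hardness of common descent

### A.1 Case 1: exact descent (Theorem 5.3)

Fix a language in NEXP and an input. Take a nondeterministic one-tape machine over $\{0,1\}$ that has an accepting run of $T=2^m$ steps exactly when the input is in the language, where $m$ is polynomial in the input length. We may assume that every configuration has a successor and that the accepting state is absorbing.

**Encoding the machine.** As in Moore (1990), encode each half of the tape by $\sum_j2a_j3^{-j}$, where the $a_j$ are its symbols, listed from the head outward. Encode the state by a rational in $[0,1]$. A configuration becomes a point $u\in[0,1]^3$, with state coordinate $u_1$.

Split the transitions according to the first symbols of both halves. Each transition $e$ is then an affine map $A_e$, which is $3$-Lipschitz in $\ell_\infty$. It applies to an encoded configuration exactly when that configuration lies in a closed box $Q_e$. Put
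$$\nu(u,v)=\min_e\max\{\operatorname{dist}_\infty(u,Q_e),\ \|v-A_eu\|_\infty\}.$$
If $u$ encodes a configuration, then $\nu(u,v)=0$ exactly when $v$ encodes a successor.

**A clock with two registers.** Let $\omega=\omega_0\circ\dots\circ\omega_m$, where $\omega_j(t)=2^j-|t-2^j|$. This is the usual folding construction (Telgarsky, 2016). On $[0,2T]$, $\omega(t)$ is the distance from $t$ to the nearest even integer.

For $(t,u,v)\in\mathbb R^7$, consider the functions
$$
\begin{gathered}
\pm u_l-(t-\omega(t)),\qquad \pm v_l-(t+\omega(t))\qquad(l=1,2,3),\\
\psi=\big[\nu(u,v)-3(1-\omega(t))\big]_++\big[\|u-v\|_\infty-\omega(t)\big]_+ .
\end{gathered}\tag{4}
$$
Start at $(0,u^0,u^0)$, where $u^0$ is the initial configuration. There $\psi=0$. Let $\chi=|t-2T|+|u_1-q_{\rm acc}|$, where $q_{\rm acc}$ encodes the accepting state.

*Claim.* The machine accepts exactly when some path from the start reaches $\{\chi=0\}$ with all functions in (4) non-increasing.

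Suppose such a path exists. The four functions with $l=1$ sum to $-4t$, so $t$ is nondecreasing and runs from $0$ to $2T$. While $t\in[2i,2i+1]$, the quantity $t-\omega(t)$ is constant, which forces $u$ to be constant. Likewise, $v$ is constant while $t\in[2i+1,2i+2]$. Since $\psi$ stays zero, $\nu(u,v)=0$ at odd $t$ and $u=v$ at even $t$. The values of $u$ at even $t$ therefore form an accepting run.

Conversely, let $u^0,\dots,u^T$ be an accepting run. Move $v$ affinely from $u^i$ to $u^{i+1}$ while $t\in[2i,2i+1]$, and then do the same with $u$ while $t\in[2i+1,2i+2]$. The moving register has $\ell_\infty$ speed at most $1$, and its clock term has slope $2$. Throughout, $\|u-v\|_\infty\le\omega$ and $\nu\le3(1-\omega)$. This proves the claim. Call the path just constructed the *canonical path* of the run.

**Quadratic functions.** The functions in (4) and $\chi$ are computed by a polynomial-size circuit of rational affine gates and absolute values. For each gate $|a|$, introduce variables $o,\pi$ and the equations
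$$o^2-a^2=0,\qquad o-c\pi^2=0 .$$
Here $c$ is the initial value of $|a|$ if that is nonzero, and $c=1$ otherwise. These equations force $o=|a|$ and have a rational initial solution. Every path lifts continuously through $\pi=\sqrt{|a|/c}$. Add a variable $y_\chi$ with the equation $y_\chi-\chi=0$.

Let $y$ collect all variables, with initial value $y^0$. Let $\phi_1,\dots,\phi_J$ consist of the functions in (4) and both signs of the left side of every equation. These are polynomials of degree at most two in $y$. The machine accepts exactly when some path from $y^0$ reaches $\{y_\chi=0\}$ with all $\phi_j$ non-increasing.

Compute an integer $M$ of polynomial bit length such that $\|y\|\le M/4$ at $y^0$ and on the lift of every canonical path. Divide all variables by $(M+\|y^0\|^2/M)/2$. Now $\|y\|\le1/2$ at these points, and $1-\|y^0\|^2$ is the square of a rational.

**Convex losses.** Let $\theta=(y,w,h)$, where $h$ is a scalar and $w$ has enough coordinates to make $d>K$. Set
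$$\theta_0=\big(y^0,\ \sqrt{1-\|y^0\|^2}\,e_1,\ 0\big),\qquad\theta^*=(0,0,1).$$
Let $C$ be a rational Lipschitz constant for all $\phi_j$ on the unit ball. The $K=J+4$ losses are
$$
\begin{gathered}
\|\theta\|^2,\qquad 1+\|\theta-\theta^*\|^2,\qquad \|\theta\|^2\pm\eta\,h\,y_\chi,\\
\|\theta\|^2+\eta\big(\phi_j(y)-\phi_j(0)+C(1-h)\big)\qquad(j\le J).
\end{gathered}
$$
A small rational $\eta>0$ of polynomial bit length gives the Hessian bounds. All losses equal $1$ at $\theta^*$ and are at least $1$ at $\theta_0$. The second loss exceeds $1$ away from $\theta^*$. So $\theta^*$ is ideal.

Suppose $\theta_0\rightsquigarrow\theta^*$. A loss with equal values at the endpoints is constant along the path. Hence $\|\theta\|=1$ and $hy_\chi=0$ throughout. The second loss is then $3-2h$, so $h$ is nondecreasing. Up to the last time at which $h=0$, every $\phi_j$ is non-increasing. At that time, continuity gives $y_\chi=0$. Thus the machine accepts.

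Conversely, suppose the machine accepts. Keep $w=\sqrt{1-\|y\|^2-h^2}\,e_1$ throughout, and move in three stages.

1. With $h=0$, follow the lifted canonical path to its endpoint $y^1$.
2. Raise $h$ to $1/2$ with $y=(1-2h)y^1$. Here $y_\chi=0$ and $|d\phi_j/dh|\le C$.
3. Raise $h$ to $1$ with $y=0$.

No loss increases in any stage. ∎

### A.2 Case 2: constant tolerances (Theorem 5.4)

Given a CNF formula with at most three literals per clause and two satisfying assignments, it is PSPACE-complete to decide whether single-variable flips connect them through satisfying assignments (Gopalan et al., 2009). Remove tautological clauses and repeated literals.

**Construction.** Each variable has a block of two coordinates, one coordinate $x_\ell$ for each of its literals. The value $x_\ell=0$ will mean that $\ell$ is true. Each clause $C$ has a block $(w_{C,\ell})_{\ell\in C}$. There are two further coordinates, $h$ and $c$.

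For a block $\beta$, put $q_\beta=\|\theta_\beta\|^2+h^2$. Let $\beta(\ell)$ be the block of $x_\ell$. One client has loss
$$f_0=1+(1-h)^2+c^2 .$$
Every other loss is $10^{-3}c^2$ plus one of these positive semidefinite forms:

- $q_\beta$, for every block;
- $\frac12(q_C+q_{\beta(\ell)})\pm w_{C,\ell}\,x_\ell$, for every clause $C$ and $\ell\in C$;
- $q_{\beta(\ell)}\pm h\,x_\ell$, for every literal $\ell$ true in the target assignment.

Initially $h=0$ and $c=1$. True literals of the starting assignment have coordinate $0$, and false ones have coordinate $1$. Each clause block is the unit vector of a true literal. So $f_0=3$ and all other losses are $1.001$.

At $\theta^*$ we have $h=1$ and all other coordinates zero, and all losses equal $1$. The inequality $\max_kf_k\le1$ forces $h=1$, $c=0$ and zero blocks. Thus $\theta^*$ is ideal.

**Connected assignments give (a).** For each flip, every clause has a literal that is true both before and after it, since no clause is tautological. Rotate the clause block to that literal, within the plane of two currently true literals. Then rotate the variable's block through a quarter turn.

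After the last flip, raise $h$ from $0$ to $1$ while scaling all blocks by $\sqrt{1-h^2}$. Every listed form stays equal to $1$. Over the entire path, let $c$ decrease strictly from $1$ to $0$. All losses then strictly decrease, and no gap increases.

**Disconnected assignments give (b).** Suppose some sequence violates (b). Since $f_0\le3.01$, we always have $c^2\le2.01$. The final point has $h\ge0.99$. Hence, at every time,
$$q_\beta\ge0.99^2-0.01-0.00201>0.968 .$$
Every loss other than $f_0$ stays at most $1.011$. So all the products $w_{C,\ell}x_\ell$ and $hx_\ell$ in the construction have absolute value at most $0.043$.

Let $\tau$ be the first time with $|h|\ge1/2$. For $t\le\tau$ we have $|h|\le0.51$, so every block has squared norm above $0.7$. Decode an assignment by declaring true the literal of each variable whose coordinate is smaller in absolute value, breaking ties arbitrarily. In particular, $|x_\ell|\le0.1$ makes $\ell$ true.

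At each time $t<\tau$, every clause has a literal with $|w_{C,\ell}|>0.48$, and hence $|x_\ell|<0.09$. That literal is true at both $t$ and $t+1$. The variables on which the two assignments differ can therefore be flipped one at a time without violating a clause.

At time $\tau$, every target literal has $|x_\ell|\le0.086$. The decoded assignments thus connect the start to the target, a contradiction. ∎

## Appendix B Globally subanalytic losses

On a compact box, networks built from ReLU, max-pooling and analytic operations, such as softmax and cross-entropy, have globally subanalytic losses. These are the functions definable in the o-minimal structure $\mathbb R_{\rm an}$. The structure theorem extends to them, although we make no computability claim.

**Theorem B.1.** If the graph $X$ of $f$ is globally subanalytic, so is $\rightsquigarrow$. There is an $N$ such that every reachable pair is joined by a descent path whose lift consists of at most $2N$ globally subanalytic monotone arcs.

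*Proof.* We first show that there are an $N$ and a definable family of monotone arcs in $X$ that joins two of any $N$ points. Otherwise, since finite unions of definable families are definable, Ramsey's theorem and compactness give an elementary extension $R$ of $\mathbb R_{\rm an}$ and an indiscernible sequence in $X(R)$ with no two members joined by a definable monotone arc.

Repeat Phase 1, with definable closure in place of real closure. Apart from Lemma 4.3, it uses only o-minimality and Lemma 3.3. It remains to prove Lemma 4.3 in this setting.

Write $a\asymp b$ if both $a/b$ and $b/a$ are finite. We use the following fact (van den Dries et al., 1994, Section 3). If $M\prec R$ and $y>0$ is not $\asymp$ to any element of $M$, then every positive element definable over $M\cup\{y\}$ is $\asymp cy^q$ for some $c\in M_{>0}$ and $q\in\mathbb Q$.

Fix $z=z^i$. As before, no monomial $cz^\lambda$ with $c\in B_{>0}$ and $\lambda\ne0$ is $\asymp1$. By induction, every positive element definable over $B\cup\{z_1,\dots,z_{j-1}\}$ is $\asymp$ to a monomial in these variables with rational exponents, while $z_j$ is not.

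Let $z'>0$, in any elementary extension, satisfy all the inequalities $cz^\lambda<1$ with $\lambda\in\mathbb Z^r\setminus\{0\}$ that $z$ satisfies. We show by induction that $z'$ and $z$ have the same type over $B$.

Assume this for their first $j-1$ coordinates, and let $g$ be a $B$-definable function of those coordinates that is positive at $z$. For some monomial $\mu$ and integer $m$, we have $\mu/m\le g\le m\mu$ at $z$, and hence at $z'$. Either $z_j>m\mu$ or $z_j<\mu/m$. After clearing denominators in the exponents, this inequality is inherited by $z'$. So $z_j$ and $z'_j$ lie on the same side of every such $g$. By o-minimality, this completes the induction.

It follows that $z'\in T$. By compactness, finitely many of the inequalities already imply membership in $T$. Their monomials are below $1$ at $z$ and are not $\asymp1$. They are therefore infinitesimal at $z$, and by indiscernibility at every $z^i$. This proves Lemma 4.3.

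For Phase 2, call two points joined if they form a pair in the closure of the set of endpoint pairs of our family. We may assume that the family contains constant arcs and is closed under reversal. By curve selection and definable choice, a joined pair is the limit of the endpoints of a definable one-parameter family of arcs. The pointwise limit of these arcs exists by o-minimality, and is a definable monotone arc in $X$. The relation $\to$ is thus definable and closed, and the remaining argument of Theorem 4.4 applies unchanged. ∎
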